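# Learning the best sparse supervised neighborhood in high dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Local regression with random forest weights is known to be consistent when the test point falls in well-populated leaves on which the regression function varies little. We ask whether the mere existence of such leaves makes learning possible, even if every test point needs its own leaf, built from its own variables. The answer is yes for leaves that restrict a fixed number $s$ of the $p$ predictors. We assume a bounded regression function, sub-Gaussian noise, and predictors whose one-dimensional conditional densities are bounded above and below. Smoothness, global sparsity and independence are not assumed.

An oracle with $n/\log(np)$ observations picks the best leaf for each test point. With $n$ observations, one estimator matches the quantiles of this oracle's risk bound, up to a constant factor and an arbitrarily small shift of level. For $s\ge2$, the loss of a factor $\log p$ is necessary. At most test points, the estimator is also within a factor $\log(np)\,\mathrm{polylog}(n)$ of the variation-plus-variance bound of every forest of such leaves with sides at least $1/n$. The proofs rest on a covering theorem for sparse boxes whose constant does not depend on the dimension.

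## 1 INTRODUCTION

A local method predicts at a test point by fitting a simple model to nearby observations. With many predictors, its success depends on what "nearby" means. A useful neighborhood is narrow in the few directions that matter around the test point and wide in all the others. These directions have to be learned from the responses, and they may change from place to place.

Bloniarz, Wu, Yu and Talwalkar [1] call such neighborhoods *supervised*. Their method, SILO, takes them from the leaves of a random forest and then fits a local linear model. They prove consistency under the hypothesis that the leaves are good, meaning that they contain many observations and that the regression function varies little on them. They leave open whether training delivers good leaves, and they ask for a theory of supervised neighborhoods under sparsity.

Behind both problems is a question that does not depend on any splitting rule: *if good neighborhoods exist, can we learn to predict as if we knew them?* There is reason for doubt. A test point lies in candidate leaves on $\binom ps$ different sets of variables. Two candidates may both fit the data well and yet disagree, because their intersection holds no observations. Moreover, the best leaves of different test points need not fit together into any small tree.

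We show that these difficulties affect only a small fraction of test points, however large $p$ is. Throughout, $s$ is fixed, the regression function is bounded, the noise is sub-Gaussian, and the design has conditional densities bounded above and below. Our results are as follows:

- One estimator matches the quantiles of the best-leaf oracle's risk bound, up to constants and a small shift of level, when the oracle has $n/\log(np)$ observations (Theorem 1). In particular, it is consistent whenever most test points have a good leaf with many more than $\log(np)$ expected observations.
- For $s\ge2$, leaves with a small constant times $\log p$ expected observations do not suffice for any estimator (Theorem 5). The cost of supervision therefore has exact order $\log p$ when $n\le p\le e^n$.
- Up to further powers of $\log n$, the estimator matches at most test points the variation-plus-variance bound of every forest of sparse leaves with sides at least $1/n$. The forest may be chosen for the test point with knowledge of the regression function (Theorem 3).
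- For leaves centered at the test point, the comparison also holds in expectation, up to powers of $\log n$ (Theorem 4).
- Any finite union of sparse boxes is nearly covered by a subfamily whose total measure is bounded independently of the dimension (Theorem 2).

## 2 LOCAL MODELS AND THEIR ORACLES

We observe independent pairs $(X_i,Y_i)$, $i=1,\dots,n$, with $X_i\in[0,1]^p$ drawn from a law $\mu$, and regression function $g(x)=E(Y_i\mid X_i=x)$. The test point $X\sim\mu$ is independent of the sample. We fix a sparsity $1\le s\le p$ and a polynomial degree $\ell\ge0$, and take $n\ge3$. Lebesgue measure is written $|\cdot|$.

### 2.1 Existing guarantees

Most theory for sparse nonparametric regression assumes one set of relevant variables. Examples are Rodeo [2], the minimax rates of Yang and Tokdar [3], and the pointwise bounds for CART of Xu, Cai and Tan [4]. Local linear forests [5] refine SILO and satisfy a central limit theorem in fixed dimension.

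Variables that change across the domain are allowed by Kohler, Krzyżak and Langer [6] and by Xu, Ghosh and Tan [7], who assume a piecewise structure. The oracle inequalities in [7] compare with the best single tree. This is a restriction: even $N$ disjoint boxes in three dimensions may require a tree with order $N^{3/2}$ leaves to separate them [8].

Bandwidths that vary with the test point are treated in fixed dimension by Lepski, Mammen and Spokoiny [9] and by Lepski [10]. The results closest to ours are those of Chatterjee and Goswami [11] and Tosh and Hsu [12]. They use sleeping experts [13] to control the *average* error on every set in a family. We use that device as our first step. The new part is the passage from these averages to individual test points, each of which selects its own set.

### 2.2 Leaves and forests as neighborhoods

A *leaf* consists of a set $S$ of $s$ coordinates and a box
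$$A=\{z\in[0,1]^p: z_j\in I_j\text{ for all }j\in S\}.$$
Its *sides* $I_j\subset[0,1]$ are intervals of positive length, possibly all of $[0,1]$. A tree may thus split any number of times on the variables in $S$. Define
$$e(A)^2=\min_{\deg P\le\ell}E\big[(g(X)-P(X_S))^2\mid X\in A\big],\qquad c_m(A)=e(A)^2+\frac1{m\,\mu(A)}.$$
The cost $c_m(A)$ is the usual sum of squared bias and variance order for a local polynomial fit on $A$ from a sample of size $m$. The case $\ell=1$ corresponds to a local linear fit in the leaf's variables. The error $e(A)$ never exceeds the maximal variation of $g$ on $A$, which is the quantity controlled in [1].

The risk bound of the best-leaf oracle is
$$\rho_m(x)=\inf_{A\ni x}c_m(A).\tag{1}$$
Each $x$ chooses its own variables and sides, and may lie anywhere in its leaf.

Following the nearest-neighbor view of Lin and Jeon [14], a *forest at $x$* is a list of leaves $A_1,\dots,A_K$ that contain $x$, with $K$ arbitrary. Its weight function and variation are
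$$w(z)=\frac1K\sum_{k=1}^K\frac{\mathbb 1\{z\in A_k\}}{\mu(A_k)},\qquad \eta(x,w)=\sup_{z\in\bigcup_kA_k}|g(z)-g(x)|.$$
This $w$ is the population version of the weights in [1]. Averaging the noise with it gives variance of order $\|w\|^2/n$, where $\|w\|^2=\int w^2d\mu$.

## 3 LEARNING SUPERVISED NEIGHBORHOODS

Our estimator averages local models on the leaves that contain the test point. It gives more weight to models that have predicted well within their own leaves.

A *candidate* is a pair $a=(A_a,f_a)$. Here $A_a$ is a closed leaf with endpoints in $n^{-1}\mathbb Z$. The function $f_a$ is a polynomial of degree at most $\ell$ in the leaf's variables, with coefficients in $n^{-1}\mathbb Z\cap[-n^{\ell+1},n^{\ell+1}]$, truncated to $[-1,1]$. There are at most $p^sn^{O(1)}$ candidates, so the procedure runs in polynomial time for fixed $s$ and $\ell$.

**Algorithm 1:** Aggregation of local models, after [13]

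**Input:** the sample and a noise bound $\sigma>0$. Set $\gamma=\min\{1/50,1/(4\sigma^2)\}$ and $W_0(a)=1$ for all $a$.

**for** $i=1,\dots,n$, define
$$h_i(x)=\frac{\sum_{a:\,x\in A_a}W_{i-1}(a)f_a(x)}{\sum_{a:\,x\in A_a}W_{i-1}(a)},$$
$$W_i(a)=W_{i-1}(a)\exp\Big(\gamma\,\mathbb 1\{X_i\in A_a\}\big[(Y_i-h_i(X_i))^2-(Y_i-f_a(X_i))^2\big]\Big).$$

**return** $\hat g=n^{-1}\sum_{i=1}^nh_i$.

### 3.1 Matching the best leaf

We need two assumptions.

**Assumption 1.** *The function $g$ is Borel with $|g|\le1$, and $E[e^{t(Y_i-g(X_i))}\mid X_i]\le e^{\sigma^2t^2/2}$ for all real $t$.*

**Assumption 2.** *The law $\mu$ has a density. For every $j$, the conditional density of the $j$th coordinate given all the others takes values in $[1/\kappa,\kappa]$ on $[0,1]$.*

The uniform design of [1] has $\kappa=1$. Assumption 2 also covers every mixture of product densities whose factors lie in $[1/\kappa,\kappa]$, so all predictors may depend on a common latent variable. The joint density may be exponentially large or small in $p$.

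From now on,
$$m=n/\log(np),$$
and $c,C$ denote positive constants that depend only on $s,\ell,\kappa,\sigma$. They do not depend on $n$, $p$ or $g$.

**Theorem 1.** *Under Assumptions 1 and 2, for all $r>0$ and $T\ge1$,*
$$P\Big(\rho_m(X)<r\ \text{ and }\ (\hat g(X)-g(X))^2>Tr\Big)\le C\,T^{-1/(s+3)}.\tag{2}$$

All proofs are in the supplementary material. By (2), the $\alpha$-quantile of the squared error is at most $C\varepsilon^{-(s+3)}$ times the $(\alpha+\varepsilon)$-quantile of $\rho_m(X)$. Taking $T=r^{-1/2}$ for small $r$, and using that the error is bounded, gives the following.

**Corollary 1.** *Let $p$, $\mu$ and $g$ vary with $n$, subject to Assumptions 1 and 2, with $s,\ell,\kappa,\sigma$ fixed. Suppose that for every $\delta>0$, with probability tending to one, $X$ lies in some leaf $A$ with*
$$e(A)\le\delta,\qquad n\mu(A)\ge\delta^{-1}\log(np).$$
*Then $E(\hat g(X)-g(X))^2\to0$.*

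**Remark 1.** The two conditions parallel Assumptions 3 and 4 of [1]. There, the training procedure is assumed to produce the leaves. Here they only have to exist, at the cost of a logarithmic leaf size and a random test point.

Algorithm 1 has small average error on every good leaf. These bounds cannot simply be added, since the good leaves may overlap arbitrarily often. The next theorem removes that obstacle.

**Theorem 2.** *Under Assumption 2, let $\mathcal A$ be a finite family of leaves and let $0<\varepsilon\le1$. There is a subfamily $\mathcal A'$ with*
$$\mu\Big(\bigcup\mathcal A\setminus\bigcup\mathcal A'\Big)\le\varepsilon,\qquad\sum_{A\in\mathcal A'}\mu(A)\le\frac4{\varepsilon^2}\Big(\frac{32\kappa^8s^2}{\varepsilon}\Big)^s.$$

**Remark 2.** Two earlier results are close to Theorem 2, and our proof borrows from both.

For Lebesgue measure in fixed dimension, such a bound follows from Solyanik's estimate for the strong maximal function; see Hagelstein and Parissis [15]. We take from that work the idea of enlarging a set one coordinate at a time.

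On the uniform Boolean cube, Lovett, Wu and Zhang [16] compress a decision list of width $k$ to $2^{O(k)}$ rules at fixed accuracy. We take from them the idea of revealing a random fraction of the coordinates. Their theorem does not give ours: a leaf written in binary can have width of order $\log n$, so that $2^{O(k)}$ loses a power of $n$. Their proof also uses independence of the coordinates.

### 3.2 Matching the best forest

A forest can have far smaller variance than any of its leaves. For non-adaptive forests, Lin and Jeon [14] limit the gain to order $(\log n)^{p-1}$, which says nothing when $p$ is large. Indeed, under the uniform design, $K$ leaves of measure $1/K$ on disjoint sets of variables have $\|w\|^2\le2$.

We show that, at a typical point, most of this gain is already available from one larger leaf on which $g$ is nearly constant in mean square.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and consider forests whose leaves have all sides of length at least $1/n$.*

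*(a) There is a function $N\ge1$ with $EN(X)\le C(\log n)^{2s+1}$ such that, for every $x$ and every such forest at $x$,*
$$\rho_m(x)\le C\Big(\eta(x,w)^2+\frac{N(x)\|w\|^2}{m}\Big).$$

*(b) Let $0<\varepsilon<1$. With probability at least $1-\varepsilon$, simultaneously for all such forests at $X$,*
$$(\hat g(X)-g(X))^2\le C\varepsilon^{-(s+4)}(\log n)^{3s+4}\log(np)\Big(\eta(X,w)^2+\frac{\|w\|^2}{n}\Big).$$

The forest may have any number of trees, and its leaves may hold fewer than one observation on average. As in [1], its bias is measured by the variation of $g$. The benchmark therefore gives no credit for cancellation of bias between trees.

### 3.3 Mean squared error

Let $\rho^{\mathrm c}_m(x)$ be defined as in (1), but using only leaves centered at $x$. These have sides $[x_j-h_j,x_j+h_j]\cap[0,1]$.

**Theorem 4.** *Under Assumptions 1 and 2,*
$$E\,\frac{(\hat g(X)-g(X))^2}{\rho^{\mathrm c}_m(X)}\le C(\log n)^{2s}.$$

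For example, let $m\ge1$ and $h=m^{-1/(2\beta+s)}$. Suppose every $x$ has its own set $S$ of $s$ variables and its own polynomial $P$ of degree at most $\ell$ such that
$$|g(z)-P(z_S)|\le\Lambda h^\beta\quad\text{whenever }\|z_S-x_S\|_\infty\le h.$$
Then $\rho_m\le\rho_m^{\mathrm c}\le(\Lambda^2+\kappa^s)h^{2\beta}$. For fixed $\Lambda$, Theorem 1 shows that the squared error is of order
$$\big(\log(np)/n\big)^{2\beta/(2\beta+s)}$$
in probability. Theorem 4 gives the same rate in expectation, up to $(\log n)^{2s}$. The estimator does not use $\beta$ or $\Lambda$, and nothing is assumed about how $S$ changes with $x$.

## 4 LIMITS OF SUPERVISION

The logarithmic leaf size in Corollary 1 is needed by every estimator.

**Theorem 5.** *Let $s\ge2$, $p\ge3$ and $\log(p-1)\le n$. Let $\mu$ be uniform and the noise independent of the predictors. There is a finite class of functions with values $\pm1$ and the following two properties.*

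*(a) For each $g$ in the class, every point lies in a leaf $A$ on which $g$ is constant and $n\mu(A)\ge\frac16\log(p-1)$.*

*(b) Every estimator $\tilde g$ satisfies, for some $g$ in the class,*
$$P\big(|\tilde g(X)-g(X)|\ge1\big)\ge\tfrac12\big(1-(p-1)^{-1/4}\big).$$

On this class, an oracle with $m'\gg n/\log p$ observations has $\rho_{m'}\to0$ uniformly. So when $n\le p\le e^n$, the sample size $m$ in Theorem 1 cannot be replaced by one of larger order.

### 4.1 Unsupervised neighborhoods

A standard dimension argument (see [17]) shows what supervision gains. Suppose a prediction is a weighted sum of the responses, with weights that do not depend on the responses. Given the design, the fitted function lies in a fixed space of dimension at most $n$.

Under the uniform law, the $\binom ps$ functions $\prod_{j\in S}\operatorname{sign}(x_j-\frac12)$ are orthonormal. By Bessel's inequality, the mean squared error is at least $1-n/\binom ps$ for one of them. Each has $\rho_m\le2^s/m$. Unsupervised weights thus need order $p^s$ observations on this class, while $n\gg\log p$ suffices for Algorithm 1.

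### 4.2 The form of the guarantees

Three examples explain the restrictions in Section 3. The first two use the uniform design.

*The test point must be random.* Take two slabs of measure $n^{-1/2}$, in different coordinates, that cross at $x$. Let $g=1$ on one and $g=-1$ on the other, with either value on their intersection. In both cases $\rho_m(x)\le\sqrt n/m$. With probability at least $1/4$ the intersection holds no data, and the two cases cannot be told apart.

*Theorem 4 needs centering.* Let $p=s=2$ and $n=k^2$, and divide the square into a $k\times k$ grid. Put $g=-1$ below the antidiagonal cells, $g=1$ above them, and independent random signs on them. Each cell in the middle third of the antidiagonal spans, with a corner of the square, a leaf of area at least $1/9$ on which $g$ is constant. The unobserved cells among these have expected total measure at least $c/\sqrt n$. Hence the expected ratio of squared error to $\rho_m$ is at least $cm/\sqrt n$ for every estimator, on average over the signs.

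*Bounds on the $s$-dimensional marginals cannot replace Assumption 2.* Let $s=1$ and $p=2n$. Let a latent label $Z$ equal $+$ or $-$ with probability $1/4$ each, and each $i\in\{1,\dots,n\}$ with probability $1/(2n)$. Put $\tau=1/4+1/(2n)$. Index the coordinates by pairs $(i,b)$ with $b\in\{+,-\}$. Given $Z$, they are independent, and coordinate $(i,b)$ is uniform on $[0,\tau)$ if $Z\in\{i,b\}$ and on $[\tau,1]$ otherwise. All one-dimensional marginals are uniform, and the predictors determine $Z$.

Let $g=\pm1$ when $Z=\pm$, and let $g$ be a random sign $\omega_i$ when $Z=i$. The leaf $\{x_{(i,\omega_i)}<\tau\}$ shows that $\rho_m\le4/m$ when $Z=i$. Yet with probability at least $1/4$, the test point has a label $i$ that never occurs in the sample, and its sign can only be guessed.

## 5 CONCLUSION

For leaves on a fixed number of variables, and under Assumptions 1 and 2, the existence of good supervised neighborhoods is enough for learning at typical test points. Not knowing the best leaf costs a factor $\log(np)$ in sample size, which is the right order for $s\ge2$ and $n\le p\le e^n$. Competing with the variation-plus-variance bounds of whole forests costs only further powers of $\log n$. This gives an answer to the sparsity question of [1] in which the relevant variables may change from point to point.

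We have not shown that CART finds these neighborhoods, and Algorithm 1 is far slower than a random forest. Our constants grow quickly with $s$, and we do not claim that the powers of $\log n$ in Theorems 3 and 4 are optimal. It would be interesting to know whether the same guarantees are possible under the constraint of distributed SILO, in which workers do not communicate before the test point arrives.

## SUPPLEMENTARY MATERIAL

Assumption 2 has two consequences that we use throughout. By averaging, the conditional density of a coordinate given any subset of the others lies in $[1/\kappa,\kappa]$. By the chain rule, the density of $X_J$ lies in $[\kappa^{-|J|},\kappa^{|J|}]$ for every set $J$ of coordinates. Note also that $m\le n$ and $|\hat g-g|\le2$.

### A Average error on a leaf

The first lemma is a version of the standard guarantee for sleeping experts [11]–[13].

**Lemma 1.** *For every leaf $A$, we have $E\int_A(\hat g-g)^2d\mu\le C\mu(A)c_m(A)$.*

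*Proof.* Condition on the first $i-1$ observations and on $X_i$, and evaluate all functions at $X_i$. For a candidate with $X_i\in A_a$, put $d_a=f_a-h_i$. By Assumption 1 and $\gamma\sigma^2\le1/4$, the expected multiplier of its weight is at most $e^u$, where
$$u=2\gamma(g-h_i)d_a-\gamma d_a^2/2.$$
We have $|u|\le5\gamma|d_a|\le1$ and $25\gamma\le1/2$. Therefore
$$e^u\le1+u+u^2\le1+2\gamma(g-h_i)d_a.$$
By the definition of $h_i$, the sum of $W_{i-1}(a)d_a$ over these candidates is zero. So the expected total weight never increases.

If there are $M$ candidates, Jensen's inequality gives $E\log W_n(a)\le\log M$. On the other hand,
$$E\log W_n(a)=\gamma\sum_{i=1}^nE\int_{A_a}\big[(h_i-g)^2-(f_a-g)^2\big]d\mu.$$
Since $\log M\le C\log(np)$, convexity yields
$$E\int_{A_a}(\hat g-g)^2d\mu\le\int_{A_a}(f_a-g)^2d\mu+C/m.\tag{3}$$

Now let $A$ be any leaf. The claim is trivial if $\mu(A)\le1/n$ or if $n$ is below a constant. Otherwise, the sides of $A$ have length at least $\kappa^{-s}/n$.

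The best polynomial $P$ is an orthogonal projection of $g$, so $E[P^2\mid X\in A]\le1$. By equivalence of norms on polynomials, its coefficients are at most $C$ in coordinates rescaled to $A$. In the original coordinates they are at most $Cn^\ell\le n^{\ell+1}$.

Round the coefficients to the grid, and round the sides of $A$ outward. Truncation can only reduce the error. We obtain a candidate with $A_a\supset A$ and
$$\int_{A_a}(f_a-g)^2d\mu\le\mu(A)e(A)^2+C/n.$$
Now apply (3). ∎

### B Random patterns

Fix a finite set of *marks*. A *symbol* is a position in $[0,1]$ together with a mark. The set $\Sigma$ of symbols carries the uniform probability measure. A *pattern* assigns to each of the $p$ coordinates either a symbol or a blank.

For $z\in\Sigma^J$, the *$q$-completion* of $z$ is the following random pattern. It equals $z$ on $J$. Each other coordinate is, independently, a uniform symbol with probability $q$ and blank otherwise.

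**Lemma 2.** *(a) For almost every $y$, conditionally on $X_J=y$, the point $X$ can be coupled with the $(1/\kappa)$-completion of any $z\in\Sigma^J$ so that every symbol outside $J$ has the corresponding coordinate of $X$ as its position.*

*(b) Let $\mathcal D$ be an event that is preserved when entries outside $J$ are made blank. Write $P_q$ for the law of the $q$-completion of $z$. Then $P_{\theta q}(\mathcal D)\ge P_q(\mathcal D)^\theta$ for $0<\theta\le1$.*

*Proof.* (a) Generate the coordinates outside $J$ one at a time. Each conditional density is at least $1/\kappa$. We may therefore toss an independent coin with success probability $1/\kappa$, use a fresh uniform variable on success, and use the residual density otherwise. The successes, given independent marks, form the required completion.

(b) This is a form of the threshold inequality of [18]. We show that
$$E_{\theta q}\,\varphi^\theta\ge(E_q\varphi)^\theta$$
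for every bounded $\varphi\ge0$ that does not decrease when an entry is made blank.

Consider one coordinate. Unless $\varphi\equiv0$, we may scale so that $\varphi(\text{blank})=1$. Then $\varphi^\theta\ge\varphi$. If $E_q\varphi=1-t$, we get
$$E_{\theta q}\,\varphi^\theta\ge1-\theta t\ge(1-t)^\theta.$$
Averaging over one coordinate preserves monotonicity in the others, so the inequality extends by induction. Take $\varphi=\mathbb 1_{\mathcal D}$. ∎

A *rule* is a set $S$ of $s$ coordinates together with a Borel set $E\subset\Sigma^S$. A pattern *matches* the rule if it has no blank on $S$ and its restriction to $S$ lies in $E$.

Consider a finite list of rules $(S_i,E_i)$. Let $C_i$ be the set of $x\in[0,1]^p$ such that some marking of $x_{S_i}$ lies in $E_i$, and put $U_i=C_i\setminus\bigcup_{k<i}C_k$. For $z\in E_i$, let $a_i(z)$ be the probability that the $(1/\kappa)$-completion of $z$ matches no earlier rule.

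**Lemma 3.** *For almost every $y$ and every marking $z\in E_i$ of $y$, we have $P(X\in U_i\mid X_{S_i}=y)\le a_i(z)$. Moreover, for $0<\theta\le1$,*
$$\sum_i\int_{E_i}a_i(z)^\theta dz\le(\kappa/\theta)^s.\tag{4}$$

*Proof.* Use the coupling of Lemma 2(a). If the completion matches rule $k$, then $X\in C_k$. This gives the first claim.

Next draw the $(\theta/\kappa)$-completion of the empty tuple. Matching no earlier rule is preserved by blanking. By Lemma 2(b), rule $i$ is the first rule matched with probability at least $(\theta/\kappa)^s\int_{E_i}a_i^\theta$. These events are disjoint, which proves (4). ∎

### C Proofs of Theorems 1 and 2

Set
$$t=\frac{\varepsilon^2}{4(2\kappa^2)^{2s}},\qquad\delta=\frac{\varepsilon}{8\kappa^2s^2},\qquad\lambda=\kappa^{-2s}\,t\,\delta^s.$$
Then $1/\lambda$ is the bound stated in Theorem 2.

**Lemma 4.** *If a Borel set $F$ is covered by finitely many leaves $A$, each with $\mu(F\cap A)\le\lambda\mu(A)$, then $\mu(F)\le\varepsilon$.*

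*Proof.* For each set $S$ of $s$ coordinates, let
$$D_S^0=\{x:P(X\in F\mid X_S=x_S)\le t\}.$$
We enlarge this set in $s$ steps. Let $\mathcal I$ be the finite collection of all sides of the given leaves, and let $j$ be the $k$th element of $S$. To form $D_S^k$, add to $D_S^{k-1}$ every $x$ with the following property: for some $I\in\mathcal I$ containing $x_j$, the segment obtained by letting $x_j$ range over $I$ has at most a fraction $\delta$ of its length outside $D_S^{k-1}$.

Each $D_S^k$ depends only on the coordinates in $S$. Put $D^k=\bigcup_SD_S^k$.

*Step 1: $\mu(F\cap D^0)\le\varepsilon/2$.* Apply Lemma 3 with a single mark, with the sets $D_S^0$ as rules in any order, and with $\theta=1/2$. Integrating over $x_S$ gives
$$\mu(F\cap D^0)\le\kappa^s\sum_S\int_{D_S^0}\min(t,a_S)\le\kappa^s\sqrt t\sum_S\int_{D_S^0}\sqrt{a_S}\le(2\kappa^2)^s\sqrt t=\varepsilon/2.$$

*Step 2: $F\subset D^s$.* Let $A$ be one of the leaves, and label its coordinates $S=\{1,\dots,s\}$. By Markov's inequality, $\mu(A\setminus D_S^0)\le(\lambda/t)\mu(A)$. So the Lebesgue fraction of $A$ outside $D_S^0$ is at most $\kappa^{2s}\lambda/t=\delta^s$.

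Fix $x\in A$. For $0\le k<s$, let $v_k$ be the fraction of $y\in I_{k+1}\times\dots\times I_s$ for which $(x_1,\dots,x_k,y)\notin D_S^k$. Thus $v_0\le\delta^s$.

For $k\ge1$ and each such $y$, the segment in direction $k$ over $I_k$ has more than a fraction $\delta$ outside $D_S^{k-1}$. Hence $\delta v_k\le v_{k-1}$. It follows that $v_{s-1}\le\delta$, which implies $x\in D_S^s$.

*Step 3: $\mu(D^k\setminus D^{k-1})\le4\kappa^2s\delta$.* Write $D=D^{k-1}$. Every point of $D^k\setminus D$ lies on a segment, in some direction $j$ and over some $I\in\mathcal I$, that has at most a fraction $\delta$ of its length outside $D$. Let $H_j$ be the set of points outside $D$ that lie on such a segment in direction $j$.

Fix a line $\Gamma$ in direction $j$. The finitely many qualifying segments on $\Gamma$ have a subfamily with the same union that covers no point more than twice. Its total length is at most $2|\Gamma\cap D|/(1-\delta)$. Therefore
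$$|\Gamma\cap H_j|\le4\delta\,|\Gamma\cap D|.$$
The left side is zero if $|\Gamma\setminus D|=0$. Write $\Gamma_j(x)$ for the line through $x$ in direction $j$, within the cube. Integrating over lines and using Assumption 2 gives
$$\mu(H_j)\le4\kappa^2\delta\;\mu\{x\in D:|\Gamma_j(x)\setminus D|>0\}.$$

This is where the dimension drops out. A point $x\in D$ belongs to some $D_S^{k-1}$, and then $\Gamma_j(x)\subset D$ for every $j\notin S$. So $x$ is counted for at most $s$ values of $j$. Summing over $j$ proves Step 3.

Together, the three steps give $\mu(F)\le\varepsilon/2+4\kappa^2s^2\delta=\varepsilon$. ∎

*Proof of Theorem 2.* Start with $F=\bigcup\mathcal A$. As long as some $A\in\mathcal A$ has $\mu(F\cap A)>\lambda\mu(A)$, select it and remove it from $F$. The removed parts are disjoint, so the measures of the selected leaves sum to at most $1/\lambda$. When the process stops, Lemma 4 gives $\mu(F)\le\varepsilon$. ∎

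*Proof of Theorem 1.* A leaf with $c_m(A)<r$ can be enlarged slightly to a closed leaf with rational endpoints and cost still below $r$. Hence $\{\rho_m<r\}$ is a countable union of leaves of cost below $r$. By monotone convergence, it suffices to treat a finite family $\mathcal A$ of them.

Take $\mathcal A'$ from Theorem 2. By Markov's inequality and Lemma 1,
$$P\Big(X\in\bigcup\mathcal A,\ (\hat g(X)-g(X))^2>Tr\Big)\le\varepsilon+\frac CT\sum_{A\in\mathcal A'}\mu(A)\le\varepsilon+\frac{C}{T\varepsilon^{s+2}}.$$
Choose $\varepsilon=T^{-1/(s+3)}$. ∎

### D Proof of Theorem 3

We enlarge each leaf by dropping constraints for as long as $g$ remains nearly constant on almost all of it. We then show that few of the enlarged leaves pass through a typical point. The argument is modeled on the closure operation with approximate sunflowers in monotone circuit complexity [19].

Put $L=\lceil\log_2(4n)\rceil$, $\theta=1/\log_2n$ and $q=\theta/\kappa$. Use the marks $(\pm,d)$ with $0\le d\le L$. The symbol $(y,\pm,d)$ represents the closed interval between $y$ and $y\pm2^{-d}$, intersected with $[0,1]$. A pattern or tuple $z$ represents the product of its intervals, with $[0,1]$ in all other coordinates. We call this nonempty set $\mathrm{box}(z)$.

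Fix $\eta\in\{2^{1-i}:0\le i\le L\}$ and $a\in\eta\mathbb Z$ with $|a|\le3$. Say that a pattern *succeeds* if $|g-a|\le2\eta$ throughout its box, and *fails* otherwise. Failure is preserved by blanking. It is the projection of a Borel set, so it is universally measurable.

Define constants that depend only on $s$:
$$\tau_0=\tfrac12,\qquad B_k=\frac{2^{s+1}}{\tau_{k-1}},\qquad\tau_k=\frac{\tau_{k-1}}{2B_k^{\,k}}\qquad(1\le k\le s).$$
Call $z\in\Sigma^J$, with $|J|\le s$, *saturated* if its $q$-completion fails with probability at most $\tau_{|J|}$. Call it *minimal* if it is saturated and no proper restriction of it, including the empty one, is saturated.

*Step 1: saturated tuples give good leaves.* Let $z\in\Sigma^J$ be saturated, with a box of positive volume. By Lemma 2(b), its $(1/\kappa)$-completion fails with probability at most $2^{-1/\theta}=1/n$.

Condition on $X_J=y$, with $y$ in the product of the intervals of $z$. Under the coupling of Lemma 2(a), $X$ lies in the box of the completion. Hence
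$$P\big(|g(X)-a|>2\eta\mid X\in\mathrm{box}(z)\big)\le1/n.$$
After padding $J$ to $s$ coordinates, $\mathrm{box}(z)$ is a leaf, and
$$e(\mathrm{box}(z))^2\le4\eta^2+16/n.\tag{5}$$

*Step 2: minimal tuples are rare.* Fix $1\le k\le s$ and write $B=B_k$. For $z\in\Sigma^J$ with $|J|\le k$, let $\Phi(z)$ be the expected number of $k$-sets $H\supset J$ on which the $q$-completion of $z$ has no blank and is minimal. We claim that
$$\Phi(z)\le B^{k-|J|}.\tag{6}$$

We use downward induction on $|J|$. The case $|J|=k$ is clear. Let $b=k-|J|\ge1$, and suppose $\Phi(z)>B^b$. Then $z$ has a minimal proper extension, so $z$ is not saturated.

The measure on $\Sigma$ has no atoms. We may therefore shrink the sets of minimal extensions until the number $V$ of those that occur in the completion has mean exactly $B^b$.

Occurrences on $H$ and $H'$ are independent if $H\cap H'=J$. Given the symbols on $H$, and a set $J'$ with $J\subsetneq J'\subset H$, the expected number of occurrences on sets $H'$ with $H'\cap H=J'$ is at most $B^{b-1}$, by the induction hypothesis. There are at most $2^s$ choices of $J'$. Thus
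$$\operatorname{Var}V\le2^sB^{b-1}EV.\tag{7}$$
Chebyshev's inequality gives $P(V=0)\le2^s/B=\tau_{k-1}/2$.

Each counted extension is saturated. By a union bound, the probability that $V>0$ and the completion fails is at most $\tau_kB^b\le\tau_{k-1}/2$. So the completion fails with probability at most $\tau_{k-1}\le\tau_{|J|}$. This makes $z$ saturated, a contradiction, and proves (6).

*Step 3: summing over the values $a$.* Let $V_k$ be the number of minimal $k$-tuples in the $q$-completion of the empty tuple. For $k\ge1$, (6) and the argument for (7) give $EV_k^2\le2B_k^{\,k}EV_k$. By Cauchy–Schwarz, $P(V_k>0)\ge EV_k/(2B_k^{\,k})$. Therefore
$$P(\text{success})\ge P(V_k>0)-\tau_kEV_k\ge\frac{EV_k}{4B_k^{\,k}}.$$
Also $V_0\le2P(\text{success})$, because $\tau_0=1/2$. So $\sum_{k=0}^sEV_k\le CP(\text{success})$.

For a given $\eta$, a pattern succeeds for at most five values of $a$. Summed over all $\eta$ and $a$, the expected number of minimal tuples is therefore at most $C(L+1)$.

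Let $N(x)$ be one plus the number of choices of $\eta$, $a$, $J$ and marks for which the marked tuple $x_J$ is minimal. The random pattern carries prescribed marks on $J$ with probability $(q/(2L+2))^{|J|}$, and its positions are uniform. The density of $X_J$ is at most $\kappa^{|J|}$. Hence
$$EN(X)\le1+C(L+1)\big(\kappa(2L+2)/q\big)^s\le C(\log n)^{2s+1}.$$

*Step 4: proof of (a).* Take a forest at $x$, and let $G$ be the union of its leaves. Choose the smallest grid value $\eta\ge\eta(x,w)$, so that $\eta\le2\eta(x,w)+1/n$. Choose $a$ with $|a-g(x)|\le\eta$. Then $|g-a|\le2\eta$ on $G$.

Consider a leaf $A$ of the forest, with coordinates $S$. For $j\in S$, choose $d_j\le L$ with $|I_j|/4\le2^{-d_j}<|I_j|/2$. For a suitable sign, the interval of $(x_j,\pm,d_j)$ lies in $I_j$. The box of the resulting tuple lies in $A$, so the tuple is saturated.

Let $z\in\Sigma^J$ be a minimal restriction of this tuple. Then $x\in\mathrm{box}(z)$, and
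$$A\subset\{y:|y_j-x_j|\le4\cdot2^{-d_j}\text{ for all }j\in J\}.$$
The set on the right depends only on $z$, and has measure at most $(8\kappa^2)^s\mu(\mathrm{box}(z))$.

At most $N(x)$ different tuples $z$ arise from the forest. So one of them satisfies $\mu(\mathrm{box}(z))\ge c\mu(G)/N(x)$. By Cauchy–Schwarz, $1=(\int w\,d\mu)^2\le\mu(G)\|w\|^2$. With (5), this gives
$$\rho_m(x)\le4\eta^2+\frac{16}n+\frac{CN(x)\|w\|^2}{m}.$$
Since $\|w\|\ge1$ and $m\le n$, part (a) follows.

*Step 5: proof of (b).* We have $\rho_m\ge1/n$ and $(\hat g-g)^2\le4$. Apply Theorem 1 at the $O(\log n)$ dyadic levels between $1/n$ and $8$. For $T\ge2$, this gives
$$P\big((\hat g(X)-g(X))^2>T\rho_m(X)\big)\le C(\log n)\,T^{-1/(s+3)}.$$
The right side is at most $\varepsilon/2$ for $T=C(\log n/\varepsilon)^{s+3}$ with $C$ large enough. By Markov's inequality, $N(X)\le C(\log n)^{2s+1}/\varepsilon$ with probability at least $1-\varepsilon/2$. Combining these two bounds with (a) proves (b). ∎

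### E Proof of Theorem 4

The set $\{\rho_m^{\mathrm c}\ge1\}$ contributes at most $4$, so we consider only its complement.

A leaf $A$ centered at $x$ contains a leaf $B\ni x$, on the same coordinates, whose sides are dyadic intervals at least a quarter as long. Then $\mu(B)\ge c\mu(A)$, so $c_m(B)\le Cc_m(A)$. If $c_m(A)<1$, the sides of $B$ have length at least $c/n$. Their dyadic depths are then at most an integer $L\le C\log n$.

List all dyadic leaves with depths at most $L$ as $B_1,B_2,\dots$, in order of increasing cost. Put
$$U_i=B_i\setminus\bigcup_{k<i}B_k,\qquad u_i=\frac{\mu(U_i)}{\mu(B_i)}.$$
On $U_i\cap\{\rho_m^{\mathrm c}<1\}$ we have $c_m(B_i)\le C\rho_m^{\mathrm c}$.

Let $\theta=1/\log n$. By Lemma 1, and since $c_m(B_i)\ge1/n$,
$$E\int_{U_i}\frac{(\hat g-g)^2}{c_m(B_i)}\,d\mu\le C\mu(B_i)\min(1,nu_i)\le Ce\,\mu(B_i)\,u_i^\theta.\tag{8}$$

We now apply Lemma 3 with the marks $0,\dots,L$. Rule $i$ requires, in each coordinate of $B_i$, a position in the corresponding side and a mark equal to the depth of that side. Then $C_i=B_i$, and $E_i$ has measure $|B_i|/(L+1)^s$.

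Dyadic intervals of the same depth are equal or disjoint. Hence $a_i(z)$ is constant on $E_i$, and by Lemma 3 this constant is at least $u_i$. Inequality (4) gives
$$\sum_i\mu(B_i)u_i^\theta\le\big(\kappa^2(L+1)/\theta\big)^s\le C(\log n)^{2s}.$$
Summing (8) over $i$ completes the proof. ∎

### F Proof of Theorem 5

Divide the range of the first coordinate into $b=\lceil2n/\log(p-1)\rceil$ equal blocks. On block $k$, let
$$g(x)=\operatorname{sign}(x_{j_k}-\tfrac12),\qquad j_k\in\{2,\dots,p\},$$
with $\operatorname{sign}(0)=1$. Every point lies in a leaf of measure $1/(2b)$ on which $g$ is constant. Since $b\le3n/\log(p-1)$, part (a) holds.

Draw the indices $j_k$ independently and uniformly. Reveal the noiseless responses, which can only help the estimator. Let $V$ be the number of training points in the block of the test point. Let $M$ be the number of coordinates in $\{2,\dots,p\}$ whose signs agree with all $V$ responses.

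Given $V$, the variable $M-1$ is binomial with parameters $p-2$ and $2^{-V}$. Hence $E[1/M\mid V]\le2^V/(p-1)$. Moreover,
$$E\,2^V=(1+1/b)^n\le\sqrt{p-1}.$$

The posterior law of the block's index is uniform on these $M$ coordinates. So the posterior mean $\bar g$ of $g(X)$ is the average of their signs at $X$. Given the training data and the block, those signs are independent and fair. Therefore
$$E\bar g^2=E[1/M]\le(p-1)^{-1/2}.$$

A prediction is at distance less than $1$ from at most one of the values $\pm1$. Its conditional probability of an error of size at least $1$ is thus at least $(1-|\bar g|)/2$. Taking expectations and using $E|\bar g|\le(p-1)^{-1/4}$ proves (b). ∎
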